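# Why Natural Policy Gradient Keeps Episodes Short in Undiscounted Total-Reward MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In an undiscounted total-reward MDP, wasting time is free, and even an optimal policy may have arbitrarily long episodes. Existing convergence guarantees therefore do not control how long the episodes become during training, and the existing sample complexity of natural policy gradient (NPG) depends on this uncontrolled quantity. In this paper, we determine its worst case exactly. For all step sizes, the expected episode length of every NPG iterate is at most that of the initial policy times that of the slowest terminating deterministic policy, and this product cannot be improved. The proof rests on a new quantity, the *stalling radius*, which governs episode length and never increases along NPG. In contrast, on a task with $n$ stages where NPG episodes have length $O(n)$, softmax and projected policy gradient reach lengths $e^{\Omega(\sqrt n)}$ and $e^{\Omega(n)}$. We also find, up to a logarithm, how much evaluation error NPG tolerates before its episodes blow up, and we derive a sample complexity that does not depend on the iterates.

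## 1. Introduction

Reinforcement learning with outcome rewards is usually run without discounting. Lee and Ryu (2025) developed a convergence theory of policy gradient methods for this setting, in which policies may loop forever at zero reward. Their central constant is $C_\pi=\|(I-T^\pi)^{-1}\|_\infty$, where $T^\pi$ is the transition matrix on the transient states. It is the expected episode length of $\pi$ from the worst starting state, and it replaces $1/(1-\gamma)$.

Unlike $1/(1-\gamma)$, this constant changes as the policy is trained. It is finite for each softmax policy but unbounded over all of them, and it diverges near the policies where the value function is discontinuous. The sample complexity in Lee and Ryu (2025, Theorem 7.2) contains the maxima of $C_{\pi_k}$ and of a related half-life over the random iterates $\pi_k$, and no bound on these maxima is given. This raises the question of this paper: *when nothing penalizes length, how long can policy gradient make the episodes?*

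**Contribution.** Let $C_{\det}$ be the largest $C_\sigma$ among deterministic policies $\sigma$ that terminate. We prove that NPG satisfies
$$C_{\pi_k}\le C_{\pi_0}\,C_{\det}$$
for all $k$ and all step sizes, and that this bound is the best possible (Theorems 5.1 and 5.2). Consequently, NPG stays away from the discontinuities, and its limit policies terminate. Softmax and projected policy gradient obey no polynomial bound of this kind (Theorem 3.1). For constant or slowly growing step sizes, we replace $C_{\det}$ by the episode length of an optimal policy and allow evaluation errors up to a nearly sharp threshold (Theorem 6.1 and Proposition 6.2). This gives an $\widetilde{\mathcal O}(1/\epsilon^2)$ sample complexity for unmodified stochastic NPG with every constant fixed before the run (Theorem 6.4).

### 1.1 Related works

**Controlling episode lengths.** Classical stochastic shortest path theory assumes that non-terminating policies have infinite cost (Bertsekas and Tsitsiklis, 1991). Bertsekas and Yu (2013) study optimization over terminating policies without this assumption. Bounds on termination times typically come from positive costs or an assumed drift condition (Hansson and Wahlberg, 2026). When zero-cost loops exist, learning algorithms usually modify the problem: Chen et al. (2022) run policy optimization on a stack of discounted MDPs, and Dann et al. (2023) charge a small cost per step. Our results show that NPG controls episode length without any modification.

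**Policy gradient methods.** NPG is due to Kakade (2001), and our weighted regret estimate adapts the arguments of Agarwal et al. (2021) and Xiao (2022). Nanda and Chen (2026) prove geometric convergence for shortest path problems whose Bellman operator is a contraction, which excludes non-terminating policies. For multichain average-reward MDPs, Lee and Ryu (2026) avoid the boundary of the policy set by clipping. In discounted MDPs, linear rates with constant step size and convergence of the policies are known (Khodadadian et al., 2021; Müller and Cayci, 2024; Li and Wei, 2026). Li et al. (2021) show that softmax policy gradient can need exponentially many iterations. Our lower bounds concern the length of individual episodes.

**Related techniques.** Müller and Montúfar (2022) and Müller and Cayci (2024) identify continuous-time discounted NPG with a Hessian gradient flow on occupancy measures. Our identity (7) is a discrete-time relative of their central path identity, taken along the unbounded directions that the set of occupancy measures acquires when $\gamma=1$. The same algebra makes multiplicative weights move away from interior equilibria of zero-sum games (Bailey and Piliouras, 2018) and underlies the nonnegativity of its regret (Gofer and Mansour, 2016). We also use the linear programming view of MDPs (Kallenberg, 1983) and the variational method of Donsker and Varadhan (1975). We know of no earlier a priori bound on the episode lengths of unmodified NPG in the presence of zero-reward loops.

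## 2. Undiscounted total-reward MDPs and episode lengths

**Total-reward MDPs.** Consider an MDP with finite state space $\mathcal S$, finite action space $\mathcal A$, transition kernel $P$, and reward $r$ with $|r|\le R$. Let $\Pi$ be the set of stationary policies and $\Pi_+$ the set of those giving every action positive probability. We write $P^\pi$, $r^\pi$, $V^\pi$, and $Q^\pi=r+PV^\pi$ for the usual undiscounted objects, and $V^\pi_\mu=\mathbb E_{s\sim\mu}V^\pi(s)$. The assumption of Lee and Ryu (2025) is in force throughout.

**Assumption 2.1.** $\mathbb E_\pi\big[\sum_{t\ge0}|r(s_t,a_t)|\,\big|\,s_0=s\big]<\infty$ for all $\pi\in\Pi$ and $s\in\mathcal S$.

All policies in $\Pi_+$ have the same transition graph, hence the same transient set $\mathcal T$ and recurrent set $\mathcal R$. No action leaves $\mathcal R$, and Assumption 2.1 forces $r=0$ there. We assume $\mathcal T\ne\emptyset$. Unless stated otherwise, vectors are indexed by $\mathcal T$ and extended by zero to $\mathcal R$, and inequalities are entrywise.

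**Episode lengths.** An episode ends at time $\tau=\min\{t:s_t\in\mathcal R\}$. Let $T^\pi$ be the restriction of $P^\pi$ to the fixed set $\mathcal T\times\mathcal T$. A policy is *proper* if $\tau<\infty$ almost surely from every state, or equivalently if $T^\pi$ has spectral radius below $1$. Proper policies form a relatively open set containing $\Pi_+$, on which $V^\pi=(I-T^\pi)^{-1}r^\pi$ is continuous. For proper $\pi$, define
$$h^\pi=(I-T^\pi)^{-1}\mathbf 1,\qquad C_\pi=\|h^\pi\|_\infty,\qquad \delta^\pi_\mu=\mu^\top(I-T^\pi)^{-1}.$$
Then $h^\pi(s)=\mathbb E_\pi[\tau\mid s_0=s]$, and $\delta^\pi_\mu$ is the transient visitation measure. By Markov's inequality, $\|(T^\pi)^t\|_\infty\le1/2$ for $t\ge2C_\pi$, so a bound on $C_\pi$ also bounds the transient half-life. Finally, let
$$C_{\det}=\max\{C_\sigma:\sigma\text{ deterministic and proper}\},\qquad V^\star_+(s)=\sup_{\pi\in\Pi_+}V^\pi(s).$$

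Write $\langle\pi,Q\rangle$ and $\mathrm{KL}(\pi,\pi')$ for the vectors with entries $\sum_a\pi(a|s)Q(s,a)$ and $\mathrm{KL}(\pi(\cdot|s),\pi'(\cdot|s))$. For weights $w$, write $\mathrm{KL}_w(\pi,\pi')=\sum_sw(s)\mathrm{KL}(\pi,\pi')(s)$. For proper $\pi$ and $\pi'$, the Bellman equations give the performance difference identity
$$(I-T^\pi)(V^\pi-V^{\pi'})=\langle\pi-\pi',Q^{\pi'}\rangle. \tag{1}$$

**Natural policy gradient.** Given $\pi_0\in\Pi_+$ and step sizes $\eta_k>0$, NPG is
$$\pi_{k+1}(a|s)\propto\pi_k(a|s)\exp\big(\eta_k\tilde Q_k(s,a)\big). \tag{2}$$
It is *exact* if $\tilde Q_k=Q^{\pi_k}$. Taking logarithms in (2) shows that, for every policy $\sigma$,
$$\mathrm{KL}(\sigma,\pi_{k+1})-\mathrm{KL}(\sigma,\pi_k)=\mathrm{KL}(\pi_k,\pi_{k+1})-\eta_k\langle\sigma-\pi_k,\tilde Q_k\rangle. \tag{3}$$
The choice $\sigma=\pi_{k+1}$ gives
$$\eta_k\langle\pi_{k+1}-\pi_k,\tilde Q_k\rangle=\mathrm{KL}(\pi_k,\pi_{k+1})+\mathrm{KL}(\pi_{k+1},\pi_k). \tag{4}$$
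For exact NPG, (1) and (4) imply
$$\eta_k(V^{\pi_{k+1}}-V^{\pi_k})\ge\mathrm{KL}(\pi_k,\pi_{k+1})\ge0. \tag{5}$$

## 3. Troubles with episode lengths

**Pathology 1.** *Convergence of the values controls neither the episode lengths nor the limit policy.*

Consider one state where the agent can wait, or finish with reward $1$. If $\pi_k$ finishes with probability $1/(k+2)$, then every $\pi_k$ is optimal. However, $C_{\pi_k}\to\infty$, and the limit policy has value $0$.

**Pathology 2.** *A policy gradient method can pass through extremely slow policies, even when the initial policy and all proper deterministic policies are fast.*

Consider the following deterministic *retry MDP*, with transient states $0,1,\dots,n$ and one absorbing state.

| State | First action | Second action |
|---|---|---|
| $0$ | *try*: go to $1$ | *quit*: terminate |
| $1\le i<n$ | *forward*: go to $i+1$ | *back*: go to $0$ |
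| $n$ | *forward*: terminate with reward $1$ | *back*: go to $0$ |

All other rewards are zero, and $\mu$ is the point mass at $0$. Softmax policy gradient is $\theta_{k+1}=\theta_k+\eta_k\nabla_\theta V^{\pi_k}_\mu$ with tabular logits $\theta$. Projected policy gradient is $\pi_{k+1}=\mathbf{proj}_{\Pi_\alpha}(\pi_k+\eta_k\nabla V^{\pi_k}_\mu)$, where $\Pi_\alpha=\{\pi:\pi(a|s)\ge\alpha\text{ for all }s,a\}$.

**Theorem 3.1.** *In the retry MDP with $n\ge8$ and uniform $\pi_0$, we have $C_{\pi_0}\le6$ and $C_{\det}=n+1$. Suppose that $\sum_k\eta_k=\infty$ and $\eta_kV^{\pi_k}_\mu(1-V^{\pi_k}_\mu)\le1/8$ for all $k$. The latter holds whenever $\eta_k\le1/2$.*

1. *Softmax policy gradient has an iterate with $C_{\pi_k}\ge\frac15e^{\sqrt{n/2}}$.*
2. *Projected policy gradient with $\alpha\in(0,1/2)$ has an iterate with $C_{\pi_k}\ge\frac12\min\{1/\alpha,(8/7)^n\}$.*

*Moreover, for $n=1$ and every $b>0$, there is $\pi_0\in\Pi_+$ with $C_{\pi_0}\le4$ from which softmax policy gradient with such step sizes reaches $C_{\pi_k}\ge e^b/3$.*

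Both methods learn not to quit before they learn to solve the task. For fixed step sizes, each iterate is continuous in $\mu$, so the bounds persist up to a factor $2$ for full-support $\mu$ close enough to the point mass. By comparison, Theorem 5.1 will show that NPG satisfies $C_{\pi_k}\le6(n+1)$ from the uniform policy, and $C_{\pi_k}\le8$ in the last example.

## 4. Circulation theory of episode lengths

In this section, we separate the time a policy spends making progress from the time it spends looping.

### 4.1 Circulations

For $x\in\mathbb R_{\ge0}^{\mathcal T\times\mathcal A}$, write $x(s)=\sum_ax(s,a)$ and $|x|=\sum_sx(s)$.

**Definition 4.1.** A *circulation* is a vector $\nu\in\mathbb R_{\ge0}^{\mathcal T\times\mathcal A}$ such that $\nu(s')=\sum_{s,a}\nu(s,a)P(s'|s,a)$ for all $s'\in\mathcal T$. Its policy is $\sigma_\nu(a|s)=\nu(s,a)/\nu(s)$, defined arbitrarily where $\nu(s)=0$.

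A nonzero circulation is a stationary way of never terminating. The next lemma shows that every policy assigns it zero total advantage.

**Lemma 4.2.** *Let $\nu$ be a circulation. If $\nu(s,a)>0$, then $P(\mathcal T|s,a)=1$ and $r(s,a)=0$. Consequently, for every proper $\pi$,*
$$\sum_s\nu(s)\,\langle\sigma_\nu-\pi,Q^\pi\rangle(s)=0 .$$

The following lemma is classical in substance. We include its proof for completeness.

**Lemma 4.3.** *Let $\mu$ be a distribution with support $\mathcal T$, and let $x^\pi(s,a)=\delta^\pi_\mu(s)\pi(a|s)$ for proper $\pi$.*

1. *We can write $x^\pi=y+\nu$, where $\nu$ is a circulation and $y$ is a convex combination of vectors $x^\sigma$ with $\sigma$ deterministic and proper. In particular, $|y|\le C_{\det}$.*
2. *There is a proper deterministic policy with value $V^\star_+$, and no proper policy has a larger value at any state. If $r\ge0$, this policy is optimal over all of $\Pi$.*

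From now on, $\pi^\star$ denotes any proper policy with $V^{\pi^\star}=V^\star_+$.

### 4.2 Stalling radius

**Definition 4.4.** The *stalling radius* of $\pi\in\Pi_+$ is
$$\lambda(\pi)=\sup\big\{\exp\big(-\mathrm{KL}_\nu(\sigma_\nu,\pi)\big):\nu\text{ is a circulation},\ |\nu|=1\big\},$$
with $\lambda(\pi)=0$ if there is no such $\nu$.

Thus $-\log\lambda(\pi)$ is the least KL cost per step of changing the action choices of $\pi$ so that it runs forever. The stalling radius determines the episode length up to a factor that does not depend on the policy.

**Theorem 4.5.** *For every $\pi\in\Pi_+$, we have $\lambda(\pi)<1$ and*
$$\frac1{1-\lambda(\pi)}\le C_\pi\le\frac{C_{\det}}{1-\lambda(\pi)}. \tag{6}$$

We will also need the fact that a policy much slower than $\pi_0$ must be far from $\pi_0$ along its own trajectories.

**Lemma 4.6.** *For $\pi,\pi_0\in\Pi_+$ and $s\in\mathcal T$,*
$$h^\pi(s)\le C_{\pi_0}\Big(1+\sqrt{\mathrm{KL}_{\delta^\pi_s}(\pi,\pi_0)}\Big)^2 .$$

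## 5. Episode lengths of natural policy gradient

### 5.1 A sharp bound for arbitrary step sizes

Consider exact NPG and a circulation $\nu$. Take $\sigma=\sigma_\nu$ in (3) and weight the states by $\nu$. The last term vanishes by Lemma 4.2, leaving
$$\mathrm{KL}_\nu(\sigma_\nu,\pi_{k+1})=\mathrm{KL}_\nu(\sigma_\nu,\pi_k)+\mathrm{KL}_\nu(\pi_k,\pi_{k+1}). \tag{7}$$
So no NPG step moves closer to any way of running forever. Combining (6) and (7) proves our main result.

**Theorem 5.1.** *For every $\pi_0\in\Pi_+$ and all step sizes $\eta_k>0$, exact NPG satisfies $\lambda(\pi_{k+1})\le\lambda(\pi_k)$ and*
$$C_{\pi_k}\le\frac{C_{\det}}{1-\lambda(\pi_0)}\le C_{\pi_0}\,C_{\det}\qquad\text{for all }k\ge0 .$$

The bound has no further dependence on the rewards, the step sizes, or the numbers of states and actions. It holds even if the reward changes arbitrarily between iterations, as long as each reward satisfies Assumption 2.1, since (7) involves only one step.

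The product is the exact worst case.

**Theorem 5.2.** *Let $c>1$ and $n\ge1$ be real numbers, and let $0<\epsilon<1-1/c$. There are an MDP with $C_{\det}=C_{\pi^\star}=n$, a policy $\pi_0\in\Pi_+$ with $C_{\pi_0}=c$, and a constant step size for which exact NPG satisfies*
$$\liminf_{k\to\infty}C_{\pi_k}\ge(1-2\epsilon)\,cn .$$

### 5.2 Limit policies

Theorem 5.1 rules out Pathology 1.

**Corollary 5.3.** *Every limit point $\bar\pi$ of exact NPG is proper and satisfies $C_{\bar\pi}\le C_{\pi_0}C_{\det}$. If $\sum_k\eta_k=\infty$, then $V^{\bar\pi}=\lim_kV^{\pi_k}=V^\star_+$.*

In total-reward MDPs, a policy that is greedy for the optimal action values may loop forever and be suboptimal. Corollary 5.3 shows that such a policy is never a limit of NPG.

## 6. Inexact and stochastic natural policy gradient

### 6.1 A bound in terms of an optimal policy

For arbitrary step sizes, $C_{\det}$ cannot be replaced by $C_{\pi^\star}$. To see this, take two transient states. At the first, the action *play* pays $1/n$, terminates with probability $1/n$, and otherwise stays. The other action moves to the second state, where two actions terminate with rewards $1$ and $0$. The uniform policy has $C_{\pi_0}\le3$, and an optimal policy has $C_{\pi^\star}=2$. However, *play* has positive advantage under $\pi_0$, so $C_{\pi_1}\to n$ as $\eta_0\to\infty$.

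The replacement is possible for moderate step sizes, even with evaluation errors. Fix any constants
$$C_0\ge C_{\pi_0},\qquad C_\star\ge C_{\pi^\star},\qquad L\ge1+\ell+\eta_0\|V^\star_+-V^{\pi_0}\|_\infty,$$
where $\ell=\max_{s,a}\log(1/\pi_0(a|s))$. For uniform $\pi_0$, we have $\ell=\log|\mathcal A|$. Let $\rho=1+1/(2C_\star)$.

**Theorem 6.1.** *Let $K\ge C_\star$ be an integer. Suppose that, for all $k<K$,*
$$\eta_{k+1}\le\rho\,\eta_k\qquad\text{and}\qquad\eta_k\|\tilde Q_k-Q^{\pi_k}\|_\infty\le\frac1{4K\sqrt{C_0}} .$$
*Then*
$$\max_{k\le K}C_{\pi_k}\le32\,C_0C_\star L\qquad\text{and}\qquad\Big\|\sum_{k=0}^K\eta_k(V^\star_+-V^{\pi_k})\Big\|_\infty\le5C_\star L .$$
*If the step sizes are also nondecreasing, then $\|V^\star_+-V^{\pi_K}\|_\infty\le5C_\star L/\sum_{k=0}^K\eta_k$.*

By Theorem 5.2, the product $C_0C_\star$ is necessary. The error tolerance is nearly sharp as well.

**Proposition 6.2.** *For all integers $n,K\ge1$, all $b>0$, and all step sizes, there are an MDP and evaluation errors such that $\pi_0$ is uniform, $C_{\pi_0}=n(n+1)$, $C_{\det}=n$, and*
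$$\eta_k\|\tilde Q_k-Q^{\pi_k}\|_\infty\le\frac b{K\sqrt{C_{\pi_0}}}\quad\text{for all }k<K,\qquad C_{\pi_K}\ge e^b .$$

Hence no polynomial bound survives if the tolerance is enlarged by more than a logarithmic factor.

For exact NPG, Theorem 6.1 applies for all large $K$ and determines the asymptotic rate. Let $\Delta(s,a)=V^\star_+(s)-Q^{\pi^\star}(s,a)\ge0$, and let $\Delta_{\min}$ be its smallest positive value, if there is one.

**Corollary 6.3.** *Suppose that $\eta_{k+1}\le\rho\eta_k$ for all $k$ and that $\Lambda_k=\sum_{i<k}\eta_i\to\infty$. Then exact NPG converges to a proper policy with value $V^\star_+$, whose support is exactly $\{(s,a):\Delta(s,a)=0\}$. If $\Delta\not\equiv0$, then*
$$\|V^\star_+-V^{\pi_k}\|_\infty=\Theta\big(e^{-\Delta_{\min}\Lambda_k}\big),$$
*with constants independent of $k$.*

In particular, every constant step size gives linear convergence, where Lee and Ryu (2025) obtain $O(1/k)$. The constants here depend on the instance.

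### 6.2 Sample complexity

We now assume a generative model. As in Lee and Ryu (2025), $\tilde Q_k(s,a)$ is the average return of $N$ fresh independent trajectories of $\pi_k$, each started at $(s,a)$ and truncated after $H$ steps. Let $B>0$ satisfy
$$\mathbb E_\pi\Big[\sum_{t\ge0}|r(s_t,a_t)|\,\Big|\,s_0=s,a_0=a\Big]\le B\qquad\text{for all }\pi\in\Pi_+\text{ and all }s,a.$$
Lemmas 4.2 and 4.3 show that $B=R(1+C_{\det})$ is always valid. For a single outcome reward in $[0,1]$, one can take $B=1$.

**Theorem 6.4.** *Let $\epsilon\in(0,B]$ and $\zeta\in(0,1)$. Set $\eta_k=\rho^k/B$, $L=3+\ell$, and $K=\lceil\log(1+3LB/\epsilon)/\log\rho\rceil$, and choose $H$ and $N$ as in (12). With probability at least $1-\zeta$, stochastic NPG satisfies*
$$\|V^\star_+-V^{\pi_K}\|_\infty\le\epsilon\qquad\text{and}\qquad\max_{k\le K}C_{\pi_k}\le32\,C_0C_\star L .$$
*The number of sampled transitions is*
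$$\widetilde{\mathcal O}\Big(\frac{|\mathcal S||\mathcal A|\,B^2L^3\,C_0^2\,C_\star^4}{\epsilon^2}\Big).$$

The bound involves the episode lengths of only two policies, $\pi_0$ and $\pi^\star$, and no distribution mismatch coefficient. The algorithm takes $B$, $C_0$, and $C_\star$ as inputs. Some prior information of this kind is needed in shortest path problems with zero costs (Chen et al., 2023). We do not claim that the powers of $C_0$ and $C_\star$ are optimal.

## 7. Conclusion

We determined how much natural policy gradient can lengthen episodes in a finite undiscounted MDP: by a factor of at most $C_{\det}$, and in the worst case by that full factor. The reason is that NPG never moves closer, in KL divergence, to any non-terminating behavior. Softmax and projected policy gradient lack this protection, and NPG can lose it when evaluation errors exceed an explicit threshold.

Two questions remain. One is the optimal dependence of the sample complexity on $C_0$ and $C_\star$. The other is which function approximation schemes preserve identity (7).

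## A. Omitted proofs in Section 3

### A.1 Proof of Theorem 3.1

The total reward is at most $1$, so Assumption 2.1 holds. The uniform policy leaves $\{1,\dots,n\}$ within $2$ expected steps. Hence $h^{\pi_0}(0)\le1+\frac12(2+h^{\pi_0}(0))$, which gives $h^{\pi_0}(0)\le4$ and $C_{\pi_0}\le6$. A proper deterministic policy never repeats a state, and the successful one visits all of them, so $C_{\det}=n+1$.

Let $p=\pi(\text{quit}|0)$, $q_i=\pi(\text{forward}|i)$, and $w=(1-p)\prod_iq_i$. Each visit to $0$ leads to quitting with probability $p$, to success with probability $w$, and otherwise back to $0$. Writing $V=V^\pi_\mu$, we obtain
$$C_\pi\ge\frac1{p+w},\qquad\log\frac V{1-V}=\log\frac{1-p}p+\sum_{i=1}^n\log q_i. \tag{8}$$
The value is symmetric in the $q_i$, so they stay equal under both algorithms. From here on, subscripts denote iterations, and $q_k$ is their common value. Let $\gamma_k=\eta_kV^{\pi_k}_\mu(1-V^{\pi_k}_\mu)\le1/8$.

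**Softmax policy gradient.** Let $u=\log\frac{1-p}p$ and $z=\log\frac q{1-q}$. Each is a difference of two logits, so (8) gives
$$u_{k+1}=u_k+2\gamma_k,\qquad z_{k+1}=z_k+\frac{2\gamma_k}{1+e^{z_k}} .$$
Since $u_0=0$, we have $z_0\le z_k\le z_0+u_k$. If $u_k$ were bounded, then $V(1-V)$ would be bounded below along the iterates, so $\sum_k\gamma_k=\infty$, a contradiction. Thus $u_k$ increases to infinity in steps of at most $1/4$.

Suppose $z_0=0$. Since $e^x-1\le2x$ on $[0,1]$, we have $e^{z_{k+1}}-e^{z_k}\le4\gamma_k$. Therefore $e^{z_k}\le1+2u_k$ and $1-q_k\ge1/(2+2u_k)$. Put $b=\sqrt{n/2}\ge2$ and choose $k$ with $b-5/4\le u_k\le b-1$. Then
$$p_k\le e^{5/4}e^{-b},\qquad w_k\le e^{-n(1-q_k)}\le e^{-n/(2b)}=e^{-b}.$$
As $1+e^{5/4}<5$, (8) proves the first claim.

For the final claim, take $n=1$, $u_0=0$, and $z_0=-2b$. Then $h^{\pi_0}(0)\le1+\frac12(1+h^{\pi_0}(0))$, so $C_{\pi_0}\le4$. Choose $k$ with $b\le u_k\le b+1/4$. Then $p_k\le e^{-b}$ and $w_k\le e^{z_k}\le e^{1/4}e^{-b}$, so $C_{\pi_k}\ge e^b/3$.

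**Projected policy gradient.** With two actions, a projected step moves each of $p$ and $q_i$ by $\eta_k/2$ times the corresponding partial derivative of $V$, and then clips it to $[\alpha,1-\alpha]$. By (8),
$$p_{k+1}=\max\Big\{\alpha,\ p_k-\frac{\gamma_k}{2p_k(1-p_k)}\Big\},\qquad q_{k+1}=\min\Big\{1-\alpha,\ q_k+\frac{\gamma_k}{2q_k}\Big\}.$$
So $q$ increases by at most $\gamma_k$ per step, while $p$ decreases by at least $2\gamma_k$ unless it is clipped. Since $V(1-V)$ is bounded below on $\Pi_\alpha$, there is a first $k$ with $p_k=\alpha$. For this $k$, we have $2\sum_{i<k-1}\gamma_i\le1/2$, and so $q_k\le\frac12+\frac14+\frac18=\frac78$. Now (8) gives $C_{\pi_k}\ge1/(\alpha+(7/8)^n)$. ∎

## B. Omitted proofs in Section 4

We use the following form of Jensen's inequality twice. Let $\sigma\in\Pi$ and $\pi\in\Pi_+$. Let $f\ge0$ be a function on $\mathcal S$ that is positive on the support of $P^\sigma(s,\cdot)$. Then
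$$(P^\sigma\log f)(s)-\mathrm{KL}(\sigma,\pi)(s)=\mathbb E\log\frac{\pi(a|s)f(s')}{\sigma(a|s)}\le\log(P^\pi f)(s), \tag{9}$$
where $a\sim\sigma(\cdot|s)$ and $s'\sim P(\cdot|s,a)$.

### B.1 Proof of Lemma 4.2

Summing the defining equations over $s'\in\mathcal T$ gives $\sum_{s,a}\nu(s,a)(1-P(\mathcal T|s,a))=0$, which is the first claim. If $\nu\ne0$, then $\nu(\cdot)/|\nu|$ is therefore a stationary distribution of $P^{\sigma_\nu}$. Started from it, $\sigma_\nu$ collects expected absolute reward $\sum_{s,a}\nu(s,a)|r(s,a)|/|\nu|$ at every step. By Assumption 2.1, this number is zero. Finally,
$$\sum_s\nu(s)\langle\sigma_\nu-\pi,Q^\pi\rangle(s)=\sum_{s,a}\nu(s,a)\big(r(s,a)+(PV^\pi)(s,a)-V^\pi(s)\big)=0$$
by stationarity. ∎

### B.2 Proof of Lemma 4.3

The vector $x^\pi$ belongs to the polyhedron
$$X=\Big\{x\ge0:\ x(s')-\sum_{s,a}x(s,a)P(s'|s,a)=\mu(s')\ \text{ for all }s'\in\mathcal T\Big\}.$$
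Its recession cone is the set of circulations. By the Minkowski–Weyl theorem, each point of $X$ is a convex combination of vertices plus a circulation.

A vertex $x$ has at most $|\mathcal T|$ nonzero entries, and $x(s)\ge\mu(s)>0$ for every $s$. So it uses exactly one action at each state and defines a deterministic policy $\sigma$. The row vector $x(\cdot)$ satisfies $x(\cdot)=\mu^\top+x(\cdot)T^\sigma$, so it dominates $\mu^\top\sum_{t<m}(T^\sigma)^t$ for every $m$. Since $\mu>0$, the Neumann series converges. Hence $\sigma$ is proper, $x=x^\sigma$, and $|x|=\mu^\top h^\sigma\le C_{\det}$. This proves the first part.

For proper $\pi$, we have $V^\pi_\mu=\sum_{s,a}x^\pi(s,a)r(s,a)$, and circulations carry no reward. So some proper deterministic $\sigma$ maximizes $V^\pi_\mu$ over all proper policies.

Suppose that $Q^\sigma(s,a)>V^\sigma(s)$ for some pair $(s,a)$. Modify $\sigma$ to play $a$ with probability $1/2$ at $s$. The new policy keeps every transition of $\sigma$, so it is proper, and by (1) it has a larger $V_\mu$. This is a contradiction. Thus $Q^\sigma(s,a)\le V^\sigma(s)$ everywhere, and (1) gives $V^\pi\le V^\sigma$ for all proper $\pi$. Continuity at $\sigma$ gives $V^\sigma=V^\star_+$.

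If $r\ge0$, then $V^\sigma\ge0$. Iterating $V^\sigma\ge r^\pi+P^\pi V^\sigma$ then shows that $V^\sigma\ge V^\pi$ for every $\pi\in\Pi$. ∎

### B.3 Proof of Theorem 4.5

**Lower bound.** Let $h=h^\pi$. On $\mathcal T$, we have $h\ge1$ and $P^\pi h=h-1\le(1-1/C_\pi)h$. Let $\nu$ be a circulation with $|\nu|=1$. By Lemma 4.2, inequality (9) applies with $\sigma=\sigma_\nu$ and $f=h$ at every $s$ with $\nu(s)>0$. It gives
$$(P^{\sigma_\nu}\log h)(s)-\log h(s)-\mathrm{KL}(\sigma_\nu,\pi)(s)\le\log(1-1/C_\pi).$$
Averaging over $\nu$ cancels the first two terms by stationarity. Therefore $\lambda(\pi)\le1-1/C_\pi$. This also holds when no such $\nu$ exists.

**Upper bound.** Let $\mu$ have support $\mathcal T$, and write $x=x^\pi=y+\nu$ as in Lemma 4.3. We claim that $|\nu|\le\lambda(\pi)|x|$. Assume $\nu\ne0$. Since $\pi(a|s)=x(s,a)/x(s)\ge\nu(s,a)/x(s)$, we have
$$\frac{\sigma_\nu(a|s)}{\pi(a|s)}\le\frac{x(s)}{\nu(s)}\qquad\text{whenever }\nu(s)>0 .$$
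The vector $\nu/|\nu|$ is a circulation of mass one. By Definition 4.4 and Jensen's inequality,
$$-\log\lambda(\pi)\le\sum_{s:\nu(s)>0}\frac{\nu(s)}{|\nu|}\log\frac{x(s)}{\nu(s)}\le\log\frac{|x|}{|\nu|},$$
which proves the claim. It follows that $|x|\le C_{\det}+\lambda(\pi)|x|$, so
$$\mu^\top h^\pi=|x|\le\frac{C_{\det}}{1-\lambda(\pi)} .$$
Letting $\mu$ tend to a point mass at a maximizer of $h^\pi$ finishes the proof. ∎

### B.4 Proof of Lemma 4.6

Let $M=\mathrm{KL}_{\delta^\pi_s}(\pi,\pi_0)$. For $u>0$, put $f=1+u\,h^{\pi_0}/C_{\pi_0}$ on $\mathcal S$. Then $1\le f\le1+u$ everywhere, $\log f=0$ on $\mathcal R$, and $P^{\pi_0}f=f-u/C_{\pi_0}$ on $\mathcal T$. By (9) and $\log(1-t)\le-t$,
$$T^\pi\log f-\mathrm{KL}(\pi,\pi_0)\le\log f-\frac u{(1+u)C_{\pi_0}}\mathbf 1 .$$
Rearrange, apply the nonnegative matrix $(I-T^\pi)^{-1}$, and evaluate at $s$. This gives
$$\frac{u\,h^\pi(s)}{(1+u)C_{\pi_0}}\le\log f(s)+M\le u+M .$$
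Hence $h^\pi(s)\le C_{\pi_0}(1+u)(1+M/u)$. The infimum over $u>0$ is $C_{\pi_0}(1+\sqrt M)^2$. ∎

## C. Omitted proofs in Section 5

### C.1 Proof of Corollary 5.3

By Theorem 5.1, $\sum_{t<m}(T^{\pi_k})^t\mathbf 1\le C_{\pi_0}C_{\det}\mathbf 1$ for all $k$ and $m$. The left side is continuous on all of $\Pi$, so the same inequality holds for $\bar\pi$. Thus $\bar\pi$ is proper and $C_{\bar\pi}\le C_{\pi_0}C_{\det}$.

By (5) and continuity at $\bar\pi$, we have $V^{\pi_k}\to V^{\bar\pi}$, and so $Q^{\pi_k}\to Q^{\bar\pi}$. Suppose that $\sum_k\eta_k=\infty$. If $Q^{\bar\pi}(s,a)<Q^{\bar\pi}(s,a')$, then (2) gives $\pi_k(a|s)/\pi_k(a'|s)\to0$, so $\bar\pi(a|s)=0$. Thus $\bar\pi$ is greedy for $Q^{\bar\pi}$, and (1) gives $V^{\pi^\star}\le V^{\bar\pi}$. Lemma 4.3 gives the reverse inequality. ∎

### C.2 Proof of Theorem 5.2

Take one transient state with three actions:

- *wait* stays, with reward $0$;
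- *quit* terminates, with reward $0$;
- *play* pays $1/n$, terminates with probability $1/n$, and otherwise stays.

The expected total reward is at most $1$, so Assumption 2.1 holds. Always playing is optimal, so $V^\star_+=1$ and $C_{\det}=C_{\pi^\star}=n$.

Let $m=c(1-\epsilon+\epsilon/n)$, so that $m\ge c(1-\epsilon)>1$. Set
$$\pi_0(\text{wait})=1-\frac1m,\qquad\pi_0(\text{quit})=\frac{1-\epsilon}m,\qquad\pi_0(\text{play})=\frac\epsilon m,\qquad\eta_k=\eta=\frac\epsilon m .$$
Under $\pi_0$, the termination probability per step is $1/c$, so $C_{\pi_0}=c$.

The point mass on *wait* is a circulation. By (7) and (5),
$$\log\frac{\pi_0(\text{wait})}{\pi_k(\text{wait})}=\sum_{i<k}\mathrm{KL}(\pi_i,\pi_{i+1})\le\eta\,(V^{\pi_k}-V^{\pi_0})\le\eta .$$
Hence $\pi_k(\text{play})\le1-e^{-\eta}(1-1/m)\le(1+\epsilon)/m$. Moreover, $V^{\pi_k}=C_{\pi_k}\pi_k(\text{play})/n$, and $V^{\pi_k}\to1$ by Corollary 5.3. Therefore
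$$\liminf_kC_{\pi_k}\ge\frac{nm}{1+\epsilon}\ge\frac{1-\epsilon}{1+\epsilon}\,cn\ge(1-2\epsilon)\,cn .\qquad∎$$

## D. Omitted proofs in Section 6

### D.1 Proof of Theorem 6.1

Define
$$\xi=\frac1{4K\sqrt{C_0}},\qquad\bar C=32C_0C_\star L,\qquad g_i=V^\star_+-V^{\pi_i}\ge0,\qquad G_k=\sum_{i=0}^k\eta_ig_i .$$
Also let $\beta=\bar C\xi^2/4=C_\star L/(2K^2)$. We prove two implications:

- **(a)** If $k\le K$ and $C_{\pi_i}\le\bar C$ for all $i\le k$, then $\|G_k\|_\infty\le\frac92C_\star L$.
- **(b)** If $k<K$ and $\|G_k\|_\infty\le\frac92C_\star L$, then $C_{\pi_{k+1}}\le\bar C$.

Since $C_{\pi_0}\le\bar C$, induction then gives the first two conclusions.

**Proof of (a).** Fix $i<k$, and let $d_i=\eta_i\langle\pi_{i+1}-\pi_i,Q^{\pi_i}\rangle$. At a state $s$, put $t=\|\pi_{i+1}(\cdot|s)-\pi_i(\cdot|s)\|_1$. By (4) and Pinsker's inequality, $d_i(s)\ge t^2-\xi t\ge-\xi^2/4$. By (1),
$$\eta_i(g_i-g_{i+1})=\sum_{m\ge0}(T^{\pi_{i+1}})^md_i .$$
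Bound from below either the terms with $m\ge1$ or all the terms. Since $C_{\pi_{i+1}}\le\bar C$, we get
$$\eta_i(g_i-g_{i+1})\ge d_i-\beta\mathbf 1\qquad\text{and}\qquad\eta_i(g_i-g_{i+1})\ge-\beta\mathbf 1. \tag{10}$$

Let $D_i=\mathrm{KL}(\pi^\star,\pi_i)$. By (3), (4), and then (1),
$$D_{i+1}-D_i\le\eta_i\langle\pi_{i+1}-\pi^\star,\tilde Q_i\rangle\le d_i-\eta_i(I-T^{\pi^\star})g_i+2\xi\mathbf 1 .$$
Together with (10), this gives
$$\eta_ig_{i+1}\le\eta_iT^{\pi^\star}g_i+D_i-D_{i+1}+(2\xi+\beta)\mathbf 1 .$$
Sum over $i<k$. Using $\eta_{i+1}\le\rho\eta_i$, $D_0\le\ell\mathbf 1$, $2K\xi\le1/2$, and $K\beta\le L/2$, we obtain
$$G_k\le\eta_0g_0+\rho\,T^{\pi^\star}G_k+\rho\big(\ell+\tfrac12+\tfrac L2\big)\mathbf 1 .$$
Since $\rho\le3/2$ and $\rho-1=1/(2C_\star)$, it follows that
$$(I-T^{\pi^\star})G_k\le\Big(\frac{\|G_k\|_\infty}{2C_\star}+\frac94L\Big)\mathbf 1 .$$
Applying $(I-T^{\pi^\star})^{-1}$ gives $\|G_k\|_\infty\le\frac12\|G_k\|_\infty+\frac94C_\star L$, which proves (a).

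**Proof of (b).** Fix $s\in\mathcal T$. Let $\pi=\pi_{k+1}$, $h=h^\pi(s)$, and $M_i=\mathrm{KL}_{\delta^\pi_s}(\pi,\pi_i)$. These numbers are finite because all iterates lie in $\Pi_+$. For $i\le k$, (3) and Pinsker's inequality give the entrywise bound
$$\mathrm{KL}(\pi,\pi_i)-\mathrm{KL}(\pi,\pi_{i+1})\le\eta_i\langle\pi-\pi_i,Q^{\pi_i}\rangle+\xi\sqrt{2\,\mathrm{KL}(\pi,\pi_i)} .$$
Weight this by $\delta^\pi_s$, which has total mass $h$. By (1), the inequality $V^\pi\le V^\star_+$, and Cauchy–Schwarz,
$$M_i-M_{i+1}\le\eta_ig_i(s)+\xi\sqrt{2hM_i}. \tag{11}$$
Let $M=\max_{i\le k}M_i$. Sum (11) from a maximizing index to $k$, and use $M_{k+1}=0$. This gives $M\le G_k(s)+K\xi\sqrt{2hM}$, and hence
$$\sqrt{M_0}\le\sqrt M\le\sqrt{G_k(s)}+K\xi\sqrt{2h} .$$
By Lemma 4.6 and the choice of $\xi$,
$$\sqrt h\le\sqrt{C_0}\big(1+\sqrt{G_k(s)}\big)+\tfrac{\sqrt2}4\sqrt h .$$
Since $2/(1-\sqrt2/4)^2<5$, we conclude that $h\le5C_0(1+G_k(s))\le\frac{55}2C_0C_\star L\le\bar C$. This proves (b).

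**Last iterate.** Suppose the step sizes are nondecreasing. For $i\le j<K$, the second inequality in (10) gives $\eta_i(g_{j+1}-g_j)\le\beta\mathbf 1$. Hence $\eta_ig_K\le\eta_ig_i+(K-i)\beta\mathbf 1$. Summing over $i\le K$ yields
$$\Big(\sum_{i=0}^K\eta_i\Big)g_K\le G_K+K^2\beta\mathbf 1\le5C_\star L\,\mathbf 1 .\qquad∎$$

### D.2 Proof of Proposition 6.2

Take transient states $1,\dots,n$ with deterministic actions *left* and *right*. Moving left from $1$ stays at $1$, and moving right from $n$ terminates with reward $1$. The only proper deterministic policy always moves right, so $C_{\det}=n$. Every proper policy has $Q^\pi=1$ on $\mathcal T\times\mathcal A$.

Suppose the odds of *left* against *right* equal $\omega$ at every state. Let $t_i$ be the expected time to advance one position from state $i$. Then $t_1=1+\omega$ and $t_i=1+\omega+\omega t_{i-1}$. For $\omega=1$, this gives $t_i=2i$, so $C_{\pi_0}=n(n+1)$.

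Let $\xi=b/(K\sqrt{C_{\pi_0}})$. At iteration $k$, add the error $\xi/\eta_k$ to *left* and $-\xi/\eta_k$ to *right*. Then $\pi_K$ has odds $\omega=e^{2K\xi}$. Since $2n\ge\sqrt{C_{\pi_0}}$,
$$C_{\pi_K}\ge t_n\ge\omega^n=e^{2nK\xi}\ge e^b .\qquad∎$$

### D.3 Proof of Corollary 6.3

By Theorem 6.1, $G_k$ increases to a finite vector. Since $Q^{\pi_i}=Q^{\pi^\star}-Pg_i$, the update (2) gives
$$\pi_k(a|s)\propto\pi_0(a|s)\exp\big(-\Lambda_k\Delta(s,a)-(PG_{k-1})(s,a)\big).$$
Every state has an action with $\Delta(s,a)=0$. So $\pi_k(a|s)e^{\Lambda_k\Delta(s,a)}$ has a finite positive limit for each pair $(s,a)$. This proves convergence and identifies the support. Corollary 5.3 shows that the limit is proper and has value $V^\star_+$.

By (1), $g_k=(I-T^{\pi_k})^{-1}\langle\pi_k,\Delta\rangle$. Theorem 5.1 then gives
$$\|\langle\pi_k,\Delta\rangle\|_\infty\le\|g_k\|_\infty\le C_{\pi_0}C_{\det}\,\|\langle\pi_k,\Delta\rangle\|_\infty ,$$
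and $\|\langle\pi_k,\Delta\rangle\|_\infty=\Theta(e^{-\Delta_{\min}\Lambda_k})$ by the limits above. ∎

### D.4 Proof of Theorem 6.4

We use Bernstein's inequality in the following form.

**Fact D.1** (Boucheron et al., 2013, Corollary 2.11). *If $Y_1,\dots,Y_N$ are i.i.d. and $\mathbb E|Y_1|^m\le m!\,B^m$ for all integers $m\ge2$, then for all $t>0$,*
$$\mathbb P\Big(\Big|\frac1N\sum_jY_j-\mathbb EY_1\Big|\ge t\Big)\le2\exp\Big(-\frac{Nt^2}{4B^2+2Bt}\Big).$$

Let $\bar C=32C_0C_\star L$ and $\epsilon'=\epsilon/(16LK\sqrt{C_0})$. Choose
$$H=1+\lceil2\bar C\rceil\Big\lceil\log_2\frac{2B}{\epsilon'}\Big\rceil,\qquad N=\Big\lceil\frac{20B^2}{(\epsilon')^2}\log\frac{2K|\mathcal S||\mathcal A|}\zeta\Big\rceil. \tag{12}$$

**Accuracy $\epsilon'$ suffices.** Since $\eta_0\|V^\star_+-V^{\pi_0}\|_\infty\le2$, the choice $L=3+\ell$ is admissible. The bounds $1/(3C_\star)\le\log\rho\le1/(2C_\star)$ give $K\ge C_\star$ and $K=\widetilde{\mathcal O}(C_\star)$. The definition of $K$ also gives
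$$\eta_k\le\frac{4L}\epsilon\quad\text{for }k<K,\qquad\sum_{k=0}^K\eta_k=\frac{2C_\star(\rho^{K+1}-1)}B\ge\frac{6C_\star L}\epsilon .$$
So if $\|\tilde Q_k-Q^{\pi_k}\|_\infty\le\epsilon'$ for all $k<K$, Theorem 6.1 applies and yields both conclusions.

**Each estimate is accurate.** Condition on the history before iteration $k$, and suppose that all earlier estimates had accuracy $\epsilon'$. The policy $\pi_k$ depends only on those estimates. Applying Theorem 6.1 with all later errors set to zero gives $C_{\pi_k}\le\bar C$. By the half-life bound in Section 2, the truncation bias is at most $B\|(T^{\pi_k})^{H-1}\|_\infty\le\epsilon'/2$.

Let $Y$ be the truncated return of one trajectory, and write $r_t=r(s_t,a_t)$. We bound its moments by the classical argument of Kac and Khasminskii:
$$\mathbb E|Y|^m\le m!\;\mathbb E\sum_{t_1\le\dots\le t_m}|r_{t_1}|\cdots|r_{t_m}|\le m!\,B^m .$$
For the last inequality, condition on the trajectory through $(s_{t_{m-1}},a_{t_{m-1}})$, bound the expected sum over $t_m$ by $B$, and repeat.

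Apply Fact D.1 with $t=\epsilon'/2\le B/2$, and take a union bound over $(s,a)$. The estimate at iteration $k$ then fails to have accuracy $\epsilon'$ with conditional probability at most $\zeta/K$. Summing over the index of the first failure bounds the total failure probability by $\zeta$.

The number of transitions is
$$KNH|\mathcal S||\mathcal A|=\widetilde{\mathcal O}\Big(C_\star\cdot\frac{B^2L^2C_\star^2C_0}{\epsilon^2}\cdot C_0C_\star L\cdot|\mathcal S||\mathcal A|\Big),$$
as claimed. ∎
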